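# Randomized Gossip Pays the Full Relaxation Time: Tight Privacy Lower Bounds for *Muffliato* on Tori and Clustered Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Muffliato* averages private values by adding Gaussian noise once at each node and then gossiping. Cyffers et al. showed that its randomized version, which activates one edge at a time, has an error within a factor $\tilde O(1/\lambda_W)$ of a trusted curator, where $\lambda_W$ is the spectral gap. Their analysis charges every message as new information. We prove that this is tight on tori of every fixed dimension, and on every connected bounded-degree graph whose nodes are replaced by cliques of large constant size. After $T$ uniformly random activations, each node has observed $\Omega(\min(T/n,n))$ linearly independent combinations of the $n$ noisy inputs, except with a probability exponentially small in that number. When the activated edges are public, as in the original guarantee, and the mean privacy budget is moderate, we deduce that the best possible factor is $\Theta(\min(n,\ln n/\lambda_W))$ on tori and on bounded-degree graphs with spectral gaps of every order. In particular, on the two-dimensional torus the algorithm gains only a constant factor over local differential privacy. The same holds on a bounded-degree graph where the synchronous version is within a factor $O(\ln^2 n)$ of the trusted curator.

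## 1 Introduction

A participant in a gossip protocol hears only from its neighbors, so it may learn much less than the eavesdropper of Local Differential Privacy (LDP). Cyffers, Even, Bellet and Massoulié [1] quantified this effect for *Muffliato*, which perturbs every input once and then averages by gossip. They bound the mean privacy loss towards a node by the LDP loss times $T_v/n$, where $T_v$ is the number of messages the node receives. Relative to a trusted curator, the squared error then grows by a factor $\tilde O(d/\sqrt{\lambda_W})$ for synchronous gossip with maximum degree $d$, and by $\tilde O(1/\lambda_W)$ for randomized pairwise gossip.

Counting messages can be very wasteful. The true loss is governed by the *rank* of a node's observations, and late messages may be linear combinations of early ones. We give a graph on which synchronous gossip reveals only $O(\ln^2 n)$ dimensions, however long it runs.

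One could hope for even more redundancy in randomized gossip. Each pairwise average erases a difference, so its matrix is singular, and a suitable sequence of $\frac n2\log_2 n$ such matrices has a product of rank one [8]. On a two-dimensional torus, every node is averaged about $n\ln n$ times before convergence. It is not clear that many dimensions survive this, or that the survivors ever reach a given node.

We show that a linear number of them do both. Hence no sharper accounting can improve the bound of [1] for randomized gossip by more than a constant factor on the graphs we consider.

### 1.1 Contributions and outline of the paper

***(i)*** We prove that on tori and on clustered graphs (Definition 1), a constant fraction of the messages received by any node are linearly independent, until $\Omega(n)$ dimensions have been revealed (Theorem 1).

***(ii)*** For public activations and a range of privacy budgets, we determine the best privacy-utility trade-off of Randomized *Muffliato* over all horizons and noise levels, on tori and on two clustered families (Theorem 2). Both the factor $1/\lambda_W$ of [1] and the logarithm hidden in it are necessary, up to the point where the LDP rate is reached.

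***(iii)*** We separate the two versions of the algorithm by a factor $\Omega(n/\ln^2 n)$ on one bounded-degree graph with one gossip matrix (Corollary 1). This is nearly the whole gap between local and central privacy.

***(iv)*** We show that hiding the activations does not improve the mean privacy loss if only the sensitivity assumption of [1] is available (Proposition 1).

Section 2 gives the setting and Section 3 the results. The proofs are in the appendices.

### 1.2 Related work

*Privacy of gossip.* Network DP was introduced in [2] and refined to pairs of nodes in [1]. El Mrini et al. [4] describe a node's view by a matrix and use it for reconstruction attacks, with experiments on synchronous gossip. Koskela and Kulkarni [5] and Bellet et al. [6] express the privacy loss of a linear Gaussian view through an orthogonal projection, and our Lemma 1 is a special case of their formula. These works let one compute the loss for a given sequence of matrices. To our knowledge, no earlier work determines its order of magnitude for the randomized gossip of Boyd et al. [3].

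*Ranks of linear networks.* When the weights of a network are generic, ranks are given by counting disjoint paths [7]. Here every weight equals $1/2$, and exact cancellations occur with constant probability. Products of pairwise averages that collapse to rank one are studied by Shi et al. [8].

*Probabilistic tools.* In continuous time, randomized gossip is the averaging process of Aldous and Lanoue [9]. Comparing it with the heat flow through martingales and Nash inequalities is an established technique [10, 11, 12], and Lemmas 2 and 3 are simple estimates of this kind. We also use the contour method for oriented percolation [13], block constructions like those for branching annihilating walks [14], and an anti-concentration inequality of Halász type [15, 16]. Bounding a rank by counting kernel vectors modulo a prime is standard for random matrices. We prove the versions we need.

## 2 Setting and Exact Privacy Loss

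### 2.1 Gossip Algorithms

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $n$ nodes, maximum degree $d$ and Laplacian $L$. We use the gossip matrix $W=I-L/(2d)$, whose spectral gap is $\lambda_W=\lambda_2(L)/(2d)$. Let $\delta_a$ be the indicator vector of node $a$. For an edge $e=\{a,b\}$ with a fixed orientation, set
$$g_e=\delta_b-\delta_a,\qquad \nabla_e x=\langle g_e,x\rangle,\qquad A_e=I-\tfrac12 g_eg_e^\top .$$
The matrix $A_e$ replaces the values at $a$ and $b$ by their average.

Node $u$ holds $x_u\in[0,\Delta]$, and $\bar x$ is the mean of these values. *Randomized Muffliato* [1, Algorithm 2] draws $\eta\sim\mathcal N(0,\sigma^2I)$ and independent uniform edges $e_1,\dots,e_T$, which we call the *schedule*. It outputs
$$x^T=M_T(x+\eta),\qquad M_t=A_{e_t}\cdots A_{e_1}.$$
This is the activation rule that [1] associates with $W$, with idle steps removed. Its error is
$$\mathrm{Err}(T,\sigma)=\sup_{x\in[0,\Delta]^{\mathcal V}}\frac1n\,\mathbb E\|x^T-\bar x\mathbf 1\|^2 .$$

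In *synchronous Muffliato* [1, Algorithm 1], all nodes send their values to all neighbors in each round. The iterate after $t$ rounds is a Chebyshev-type polynomial in $W$ applied to $x+\eta$.

We consider two kinds of graphs.

**Definition 1.** The *$C$-torus* is the nearest-neighbor graph on $(\mathbb Z/\ell\mathbb Z)^C$, with $\ell\ge3$. For a connected graph $H$, the *clustered graph* $H^{(m)}$ is the Cartesian product of $H$ with the clique on $m$ nodes. Thus each node of $H$ becomes an $m$-clique, and each edge of $H$ becomes a perfect matching between two cliques.

### 2.2 Pairwise Network Differential Privacy

Node $v$ knows its own noisy value and the messages it receives. As in the guarantee of [1, Appendix D], privacy is measured conditionally on the schedule. Fix $\alpha>1$. Let $\varepsilon_{u\to v}$ be the largest Rényi divergence of order $\alpha$ between the views of $v$ under two inputs that differ only at $u$. The *mean privacy loss* is $\bar\varepsilon_v=\frac1n\sum_{u\ne v}\varepsilon_{u\to v}$.

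A received value equals twice the new value of $v$ minus its old one. The view of $v$ is therefore equivalent to the sequence of its own values. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{M_t^\top\delta_v:0\le t\le T\}$, and define the *observed rank*
$$R_v(T)=\operatorname{rank}\Pi-1 .$$

**Lemma 1 (see [5, 6]).** For $u\neq v$,
$$\varepsilon_{u\to v}=\frac{\alpha\Delta^2}{2\sigma^2}\|\Pi\delta_u\|^2,\qquad\text{and}\qquad \bar\varepsilon_v=\frac{\alpha\Delta^2}{2\sigma^2}\cdot\frac{R_v(T)}{n}.$$

*Proof.* The view is equivalent to $\Pi(x+\eta)$, an isotropic Gaussian on the range of $\Pi$ with mean $\Pi x$. The divergence between inputs $x$ and $x'$ is thus $\alpha\|\Pi(x-x')\|^2/(2\sigma^2)$. Finally, $\sum_u\|\Pi\delta_u\|^2=\operatorname{rank}\Pi$ and $\Pi\delta_v=\delta_v$. ∎

The same formula holds for synchronous gossip, with $\Pi$ projecting onto the span of $\delta_v$ and the received linear forms. In both cases $R_v\le\min(T_v,n)$, which recovers the mean bound of [1].

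## 3 Lower Bounds for Private Gossip Averaging

Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend only on $C$ for tori, and only on $m$ and the degree bound of $H$ for clustered graphs.

### 3.1 Rank of the View

**Theorem 1.** For every $d_0$ there is an $m_0(d_0)$ such that the following holds. Let $G$ be either

- a $C$-torus, for any $C\ge1$, or
- a clustered graph $H^{(m)}$, where $H$ has maximum degree at most $d_0$ and $m\ge m_0(d_0)$.

Then for every node $v$ and every horizon $T$, with $k=\min(T/n,\,n)$,
$$\mathbb P\big(R_v(T)<ck\big)\le Ke^{-ck}.$$

Since $\mathbb E T_v\le dT/|\mathcal E|\le KT/n$, this matches the message count up to a constant.

The theorem also limits how privacy can improve with distance. For $T\ge n^2$ we have $R_v\ge cn$ with high probability, while $\|\Pi\delta_u\|^2\le1$ for each $u$. So $\Omega(n)$ nodes suffer a constant fraction of the full LDP loss towards $v$. On the 2-torus this happens before the stopping time prescribed in [1], and $\Omega(n)$ of these nodes lie at distance $\Omega(\sqrt n)$ from $v$.

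The proof runs the same schedule over a finite field $\mathbb F_p$, from a uniformly random state. Node $v$ then sees only zeros with probability at least $\mathbb E\,p^{-R_v-1}$, so it suffices to show that this event is exponentially unlikely. Nonzero values spread like an infection, but opposite values annihilate. We show that the infection nevertheless survives and keeps reaching $v$.

Inside a large clique, this follows from a drift computation over $\mathbb F_3$. On the torus we prove a local anti-concentration statement over $\mathbb Q$, where the heat kernel is available. We then transfer it to a large prime that does not depend on $n$.

### 3.2 The Optimal Privacy-Utility Trade-off

Fix $m=m_0(3)$ and consider three families of bounded-degree graphs:

- **(a)** the $C$-tori, for a fixed $C$;
- **(b)** the graphs $H^{(m)}$ where $H$ is a complete binary tree;
- **(c)** the graphs $H^{(m)}$ where $H$ is obtained from a cubic expander by replacing each edge with a path of $\ell\ge2$ edges.

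In (c), the expanders have a spectral gap bounded below by an absolute constant, and $\lambda_W=\Theta(\ell^{-2})$. As $\ell$ and the size of the expander vary, $\lambda_W$ takes every order of magnitude between $n^{-2}$ and $1$.

Let $\mathrm{Err}^\star(\varepsilon)$ be the infimum of $\mathrm{Err}(T,\sigma)$ over all $(T,\sigma)$ with $\max_v\mathbb E\,\bar\varepsilon_v\le\varepsilon$. The expectation is over the schedule. Imposing the budget for every schedule could only increase the error.

**Theorem 2.** Let $G$ belong to one of the families (a)–(c), with $n$ large enough, and let $n^{-1/2}\le\varepsilon/\alpha\le1$. Then Randomized *Muffliato* satisfies
$$\mathrm{Err}^\star(\varepsilon)=\Theta\!\left(\frac{\alpha\Delta^2}{n^2\varepsilon}\cdot\min\Big(n,\ \frac{\ln n}{\lambda_W}\Big)\right).$$

The Gaussian mechanism has error $\alpha\Delta^2/(2n^2\varepsilon)$ with a trusted curator, and $n$ times more under LDP.

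### 3.3 Synchronous versus Randomized *Muffliato*

**Corollary 1.** Under the assumptions of Theorem 2, Randomized *Muffliato* has error $\Theta(\alpha\Delta^2/(n\varepsilon))$, the LDP rate, on the 2-torus and on family (b). On family (b), synchronous *Muffliato* with the same matrix $W$ and the same budget achieves error $O(\alpha\Delta^2\ln^2 n/(n^2\varepsilon))$.

**Table 1.** Error divided by that of a trusted curator, in the regime of Theorem 2. The synchronous bounds are from [1], except for family (b).

| Graph | $\lambda_W$ | Randomized | Synchronous |
|---|---|---|---|
| Ring | $\Theta(n^{-2})$ | $\Theta(n)$ | $\tilde O(n)$ |
| 2-torus | $\Theta(n^{-1})$ | $\Theta(n)$ | $\tilde O(\sqrt n)$ |
| $C$-torus, $C\ge3$ | $\Theta(n^{-2/C})$ | $\Theta(n^{2/C}\ln n)$ | $\tilde O(n^{1/C})$ |
| Family (b) | $O(n^{-1})$ | $\Theta(n)$ | $O(\ln^2n)$ |
| Family (c) | $\Theta(\ell^{-2})$ | $\Theta(\min(n,\ell^2\ln n))$ | $\tilde O(\ell)$ |

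### 3.4 Hidden Schedules

A node might not know which distant edges were activated. Assumption 1 of [1] only bounds by $\Delta$ the change in each input, so it allows different nodes to have different ranges. Under that assumption alone, hiding the schedule does not help.

**Proposition 1.** Fix $G$, $T$, $v$, $\sigma>0$ and $\gamma>0$. There are intervals $(I_u)_{u\in\mathcal V}$ of length $\Delta$ such that, for inputs $x_u\in I_u$ and a schedule hidden from $v$, the mean privacy loss towards $v$ is at least $\frac{\alpha\Delta^2}{2n\sigma^2}\,\mathbb E R_v(T)-\gamma$.

## 4 Conclusion

On tori and clustered graphs, counting messages gives the right order for the mean privacy loss of Randomized *Muffliato*. A better trade-off on these graphs therefore requires a different algorithm or threat model.

Our results concern exact real-valued messages and the output of the unaccelerated algorithm. They do not cover the accelerated variant suggested in [1, Remark 1], or noise that is refreshed during gossip. The constants for tori are far from practical. Two questions remain open: whether Theorem 1 holds on every bounded-degree graph, and whether a hidden schedule helps when all inputs lie in one common interval.

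## References

[1] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS 2022. arXiv:2206.05091.

[2] E. Cyffers, A. Bellet. Privacy amplification by decentralization. AISTATS 2022.

[3] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 2006.

[4] A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. ICML 2024. arXiv:2402.10001.

[5] A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.

[6] A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, F. Taïani. Unified privacy guarantees for decentralized learning via matrix factorization. ICLR 2026. arXiv:2510.17480.

[7] J. W. van der Woude. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Math. Control Signals Systems*, 1991.

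[8] G. Shi, B. Li, M. Johansson, K. H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992.

[9] D. Aldous, D. Lanoue. A lecture on the averaging process. *Probab. Surveys*, 2012.

[10] M. Quattropani, F. Sau. Mixing of the averaging process and its discrete dual on finite-dimensional geometries. *Ann. Appl. Probab.*, 2023.

[11] F. Sau. Concentration and local smoothness of the averaging process. arXiv:2311.14176.

[12] A. Eide. Concentration and central limit theorem for the averaging process on $\mathbb Z^d$. arXiv:2404.02351.

[13] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.*, 1984.

[14] M. Bramson, L. Gray. The survival of branching annihilating random walk. *Z. Wahrsch. Verw. Gebiete*, 1985.

[15] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[16] A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.*, 2022.

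[17] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

## A Preliminary Lemmas and Notation

In Appendices A–D we work in continuous time. Each edge $e$ has an independent rate-one Poisson clock, and $A_e$ is applied whenever it rings. Let $M(s)$ be the product of the matrices applied up to time $s$. Then $\mathbb E M(s)=P_s:=e^{-sL/2}$.

The same construction makes sense on $\mathbb Z^C$. It also makes sense over $\mathbb F_p$ for an odd prime $p$, because all entries lie in $\mathbb Z[1/2]$. Over the reals,
$$\|A_ez\|^2=\|z\|^2-\tfrac12(\nabla_ez)^2. \tag{1}$$
We write $\|\nabla\psi\|_\infty=\sup_e|\nabla_e\psi|$.

**Lemma 2 (Concentration).** On $\mathbb Z^C$, let $\psi$ be bounded and let $z$ be finitely supported. For all $t\geq0$ and all integers $k\ge1$,
$$\mathbb P\big(|\langle\psi,(M(t)-P_t)z\rangle|>2k\,\|\nabla\psi\|_\infty\|z\|\big)\le2^{-k}.$$

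*Proof.* We may assume $\|\nabla\psi\|_\infty=\|z\|=1$. The process $N_s=\langle P_{t-s}\psi,M(s)z\rangle$ is a bounded martingale with paths of finite variation. Since $P_s$ is convolution with a probability measure, $\|\nabla P_s\psi\|_\infty\le1$.

A ring of $e$ changes $N$ by at most $\frac12|\nabla_eM(s-)z|\le1$. By (1), the squared jumps sum to at most $1/2$ on every trajectory. By Doob's inequality, after any stopping time, $N$ moves a further distance $1$ with conditional probability at most $1/2$. Each such move has size at most $2$, so a deviation above $2k$ requires $k$ of them. ∎

**Lemma 3 (Spreading).** On $\mathbb Z^C$, for every large even integer $\rho$ and every node $a$,
$$\mathbb P\big(\|M(\rho^2/2)\delta_a\|>\rho^{-1/8}\big)\le2^{-\rho/2}.$$

*Proof.* Let $z$ be a probability vector with maximum $h$, so that $h\ge\|z\|^2$. Walk along a coordinate axis from a maximizer. Within $2/h$ steps we meet a value at most $h/2$. By Cauchy–Schwarz, $\sum_e(\nabla_ez)^2\ge h^3/8\ge\|z\|^6/8$.

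By (1) and Jensen's inequality, $f(s)=\mathbb E\|M(s)z\|^2$ satisfies $f'\le-f^3/16$. Hence $f(\rho)\le\sqrt{8/\rho}\le\frac12\rho^{-1/4}$. So each of $\rho/2$ consecutive periods of length $\rho$ ends with squared norm at most $\rho^{-1/4}$, with conditional probability at least $1/2$. The norm never increases, and the claim follows. ∎

**Lemma 4 (Anti-concentration; cf. [15, 16]).** Suppose that a finite family $(w_i)$ in $\mathbb Q^q$ contains $r$ disjoint bases. Let the $\xi_i$ be independent and uniform in $\{0,1\}$. Then $\mathbb P(\sum_i\xi_iw_i=y)\le r^{-q/2}$ for every $y$.

*Proof.* Rescale so that all $w_i\in\mathbb Z^q$, and let $B_1,\dots,B_r$ be the bases. By Fourier inversion and Hölder's inequality, the probability is at most
$$\int_{[0,1]^q}\prod_i|\cos(\pi\,\omega\cdot w_i)|\,d\omega\le\prod_{j=1}^r\Big(\int_{[0,1]^q}\prod_{w\in B_j}|\cos(\pi\,\omega\cdot w)|^r\,d\omega\Big)^{1/r}.$$
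A nonsingular integer matrix preserves the uniform measure on $(\mathbb R/\mathbb Z)^q$. The right side therefore equals $\big(\int_{-1/2}^{1/2}\cos^r(\pi s)\,ds\big)^q$. This is at most $r^{-q/2}$, because $\cos(\pi s)\le e^{-\pi^2s^2/2}$ on $[-\frac12,\frac12]$. ∎

## B From Survival over a Finite Field to Rank (Theorem 1)

Set $\beta=12^{-8}$.

**Definition 2.** Let $p$ be an odd prime, $\theta\ge1$ and $r\geq 0$. A *relay* of length $N$ for $v$, with parameters $(p,\theta,r)$, is a sequence of sets $\Omega_0,\dots,\Omega_N\subseteq\mathbb F_p^{\mathcal V}$ with the following properties.

- **(R1)** Every $x\in\Omega_0$ has a nonzero entry within distance $r$ of $v$.
- **(R2)** For $X$ uniform in $\mathbb F_p^{\mathcal V}$ and every $I\subseteq\{1,\dots,N\}$,
$$\mathbb P(X\notin\Omega_i\text{ for all }i\in I)\le\beta^{|I|}.$$
- **(R3)** For every $I\subseteq\{1,\dots,N\}$ and every $x\in\bigcap_{i\in I}\Omega_i$,
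$$\mathbb P\big(M(\theta)x\notin\Omega_i\cap\Omega_{i-1}\text{ for all }i\in I\big)\le\beta^{|I|}.$$

**Proposition 2.** Suppose that $v$ has a relay of length $N$, and let $R$ be its observed rank at time $(N+1)\theta$. Then $\mathbb P(R<cN)\le Ke^{-cN}$, where $c$ and $K$ depend only on $p$, $r$ and $d$.

*Proof.* Let $X$ be uniform in $\mathbb F_p^{\mathcal V}$ and independent of the clocks. Let $\mathcal S$ be the event that $(M(s)X)_v=0$ for all $s\le(N+1)\theta$. Reduction modulo $p$ cannot increase a rank, so
$$\mathbb E\,p^{-R-1}\le\mathbb P(\mathcal S). \tag{2}$$
By Markov's inequality, it suffices to prove $\mathbb P(\mathcal S)\le Ke^{-cN}$.

*Faults.* Call $(i,k)$ *alive* if $M(k\theta)X\in\Omega_i$, and *dead* otherwise. For $1\le i\le N$ we define two kinds of faults.

- There is an *initial fault* at $i$ if $(i,0)$ is dead.
- There is a *fault* at $(i,k)$ if it is alive and at least one of $(i,k+1)$ and $(i-1,k+1)$ is dead.

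By (R2), (R3) and the Markov property, any $j$ specified faults all occur with probability at most $\beta^j$. Let $Z$ be the number of $k\in\{1,\dots,N\}$ for which $(0,k)$ is alive. We first bound $\mathbb P(Z\le N/4)$.

*The contour.* For $0\le i\le N+1$ and $0\le h\le N$, let $[i,h]$ denote the unit square with upper right corner $(i,h)$. Color it black if $i\ge1$ and either $h<i$ or $(i,h-i)$ is alive. Color it white otherwise. Then column $0$ is white, column $N+1$ is black, and row $0$ is black apart from $[0,0]$.

Orient each side that separates the two colors so that white is on its left. At each lattice point with coordinates in $\{0,\dots,N\}\times\{0,\dots,N-1\}$, equally many oriented sides enter and leave. One enters the origin from below. None leaves this region through its left, right or lower boundary.

Hence there is a trail from the origin to height $N$, which we stop on its first arrival. Its length $\ell$ is at least $N$. Both coordinates of its displacement are nonnegative, so at least $\ell/2$ of its steps go up or right. These steps indicate faults as follows.

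- A right step has $[i,h]$ black and $[i,h+1]$ white. It indicates an initial fault at $i$ if $h+1=i$, and a fault at $(i,h-i)$ otherwise.
- An up step with $[i-1,h]$ white, $[i,h]$ black and $i\ge2$ indicates an initial fault at $i-1$ if $h=i-1$, and a fault at $(i,h-i)$ otherwise.
- An up step between $[0,h]$ and $[1,h]$ indicates a fault at $(1,h-1)$, unless $(0,h)$ is alive.

If $Z\le N/4$, then at least $\ell/4$ steps indicate a fault. Each fault is indicated by at most two steps, so there are at least $\ell/8$ distinct faults. There are at most $3^\ell$ trails of length $\ell$ and $2^\ell$ choices of indicating steps. Therefore
$$\mathbb P(Z\le N/4)\le\sum_{\ell\ge N}6^\ell\beta^{\ell/8}=2^{1-N}.$$

*Reaching $v$.* Suppose that $(0,k)$ is alive. Take a nonzero node closest to $v$ and a shortest path from it to $v$. With probability at least $c_0=c_0(r,d)>0$, during the next unit of time the edges of this path ring once each, in order, and no other edge touching the path rings. Node $v$ then holds a nonzero value.

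Applying this at the successive alive times gives $\mathbb P(\mathcal S,\ Z>N/4)\le(1-c_0)^{N/4}$. This completes the bound on $\mathbb P(\mathcal S)$. ∎

**Proof of Theorem 1.** By enlarging $K$, we may assume that $k$, and hence $n$, is large. Appendices C and D construct, for every $v$, a relay of length $N_0\ge cn$ whose parameters do not depend on $n$. Every initial segment of a relay is a relay.

Put $t=T/(2|\mathcal E|)$ and $N=\min(N_0,\lfloor t/\theta\rfloor-1)$, so that $N\ge ck$. The successive ringing edges are independent and uniform. The number of rings up to time $t$ is Poisson with mean $T/2$, so it exceeds $T$ with probability at most $e^{-cT}$. The observed rank is nondecreasing in time, and Proposition 2 gives the result. ∎

## C Relays on Clustered Graphs

Take $p=3$ and $\theta=m$. Let $a=\lfloor m/8\rfloor$, with $m$ large enough that $a\ge\max(2,d_0)$. For a node $h$ of $H$, let $j_h$ be the number of nonzero entries in its clique.

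Let $h_0,h_1,\dots,h_{N_0}$ be a depth-first walk around a spanning tree of $H$, starting at the clique of $v$. Then $N_0\ge n/m-1$, consecutive terms are adjacent, and each node appears at most $d_0+1$ times. Set
$$\Omega_i=\{x:\ j_{h_i}\ge a/2\}.$$

Property (R1) holds with $r=1$. Under the uniform law, the $j_h$ are independent $\mathrm{Bin}(m,2/3)$ variables, and $\mathbb P(j_h<a/2)\to0$ as $m\to\infty$. A set $I$ of indices involves at least $|I|/(d_0+1)$ cliques, so (R2) holds for large $m$.

*A drift inequality.* Let $\mathcal L$ be the generator of the process. Put $f_h=2^{-\min(j_h,a)}$ and $\zeta=4m^22^{-a}$. We claim that
$$\mathcal Lf_h\le-\tfrac12f_h+\zeta \tag{3}$$
whenever clique $h$ or an adjacent clique contains a nonzero entry. Write $j=j_h$.

- Suppose $1\le j<a$. Inside the clique, a nonzero entry meets a zero at rate $j(m-j)$, and $j$ increases by one. Two nonzero entries meet at rate at most $j^2/2$, and $j$ decreases by at most two. External edges decrease $j$ by one at rate at most $d_0j$. Thus
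$$\mathcal Lf_h\le f_h\,j\,(-m/2+2j+d_0)\le-\tfrac m8f_h .$$
- Suppose $j\ge a$. At most $m^2$ edges touch the clique, so $\mathcal Lf_h\le3m^22^{-a}$.
- Suppose $j=0$. Some edge joins the clique to a nonzero entry, so $\mathcal Lf_h\le-1/2$.

This proves (3).

*One pair of cliques.* Let $h=h_i$ and $h'=h_{i-1}$, and start from $x\in\Omega_i$. For $0\le s\le m$, define
$$U^i_s=f_h+\zeta(m-s)+2^{a/2}\Big(e^{(s-m)/2}(f_h+f_{h'})+2\zeta(m-s)\Big),$$
evaluated at $M(s)x$ and stopped as soon as $j_h=0$. By (3), $U^i$ is a nonnegative supermartingale. Its initial value is at most
$$\beta_m:=2^{-a/2}+\zeta m+2^{a/2}(2e^{-m/2}+2\zeta m),$$
which tends to $0$ as $m\to\infty$.

If $M(m)x\notin\Omega_i\cap\Omega_{i-1}$, then $U^i_m\ge1$. Indeed, either the process was stopped with $f_h=1$, or $f_h+f_{h'}\ge2^{-a/2}$ at time $m$.

*Many pairs.* Say that two indices *conflict* if their pairs $\{h_i,h_{i-1}\}$ contain equal or adjacent nodes of $H$. Each index conflicts with at most $4(d_0+1)^2$ indices, itself included. So every $I$ has a conflict-free subset $I'$ with $|I'|\ge|I|/(4(d_0+1)^2)$.

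The processes $U^i$, $i\in I'$, are bounded, have finite variation and have no common jumps. Their product is therefore a supermartingale. The probability in (R3) is at most $\beta_m^{|I'|}$, which is at most $\beta^{|I|}$ once $m\ge m_0(d_0)$. ∎

## D Relays on Tori

Let $J$ be a large multiple of $4$, eventually fixed in terms of $C$. In this appendix, $c$ and $K$ do not depend on $J$, and $o(\cdot)$ refers to $J\to\infty$. Set
$$\rho=J^{8C+32},\qquad b=\frac{\rho}{4J},\qquad q=8(8C+32),\qquad\tau=\ln2+\rho^2,$$
so that $J^{-q/4}=\rho^{-2}$. Let $\mathbf u_1,\dots,\mathbf u_C$ be the unit vectors of the lattice. Edges parallel to $\mathbf u_1$ are called *horizontal*.

The *block* $B(z)$ consists of the $J$ disjoint cubes
$$z+4bj\,\mathbf u_1+[-b,b]^C,\qquad 0\le j<J .$$
A cube is *active* in a state $x$ if it contains a horizontal edge $e$ with $\nabla_ex\ne0$. A block is *rich* if at least $J/2$ of its cubes are active. These definitions apply over any field.

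### D.1 One Step over the Rationals

**Lemma 5.** Let $x\in\mathbb Q^{\mathbb Z^C}$ be finitely supported, with $B(0)$ rich. Let $w\in\{0,\pm\mathbf u_1,\dots,\pm\mathbf u_C\}$. For large $J$, the block $B(\rho w)$ is rich in $M(\tau)x$ with probability at least $1-K\rho^{-2}$.

*Proof.* **Step 1: reduction to $q$ cubes.** Call an ordered $q$-tuple of cubes of $B(\rho w)$ *spread* if their indices differ pairwise by at least $J/(16q)$. If the block is not rich, a greedy choice gives at least $(3J/8-q)^q\ge(J/4)^q$ spread tuples of inactive cubes.

There are at most $J^q$ tuples in all. By Markov's inequality, it suffices to show that any fixed spread tuple is entirely inactive with probability at most $2\rho^{-2}$.

Let $y_1,\dots,y_q$ be the centers of its cubes, and let $r_j\in[-1,2]$ be the first coordinate of $y_j/\rho$. The $r_j$ are $1/(16q)$-separated.

**Step 2: test functions.** Define
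$$\psi(y)=\frac{y^{(1)}}{b}\prod_{l=1}^C\Big(1-\frac{|y^{(l)}|}{b}\Big)_+,\qquad \mu=\sum_yy^{(1)}\psi(y)=\Theta(b^{C+1}),$$
$$\psi_j=(2\pi)^{C/2}\rho^{C+2}\mu^{-1}\,\psi(\cdot-y_j).$$
The function $\psi_j$ is supported in the $j$-th cube of the tuple and sums to zero on every horizontal line. It is therefore orthogonal to every state in which that cube is inactive.

For an edge $e$ oriented from $y$ to $y+\mathbf u_k$,
$$\nabla_eP_s\psi=(2\pi)^{-C}\int_{[-\pi,\pi]^C}(e^{\mathrm i\omega_k}-1)\,\hat\psi(\omega)\,e^{\mathrm i\omega\cdot y-s\sum_l(1-\cos\omega_l)}\,d\omega .$$
Since $\psi$ is odd in its first coordinate,
$$|\hat\psi(\omega)|\le Kb^{C+1}|\omega|,\qquad |\hat\psi(\omega)+\mathrm i\mu\omega_1|\le Kb^{C+2}|\omega|^2 .$$
Using also $1-\cos\omega_l\ge2\omega_l^2/\pi^2$ and $\|\nabla\psi\|_\infty\le K/b$, we obtain
$$\|\nabla\psi_j\|_\infty\le KJ^{C+2},\qquad\|\nabla P_{\rho^2/2}\psi_j\|_\infty\le K. \tag{4}$$

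Now take $s=\rho^2$ and rescale $\omega$ by $\rho$. Because $b/\rho\to0$, dominated convergence gives, uniformly over horizontal edges,
$$\nabla_eP_{\rho^2}\psi_j=(1-t_1^2)\,e^{-|t|^2/2}+o(1),\qquad t=(y-y_j)/\rho. \tag{5}$$

**Step 3: seeds.** Choose $J/2$ active cubes of $B(0)$. In each, choose one horizontal edge $e$ with $\nabla_ex\ne0$, and call it a *seed*. Let $s_e\in[0,1)$ be the index of its cube divided by $J$.

Put $\kappa(s)=(1-s^2)e^{-s^2/2}$. By (5),
$$(\nabla_eP_{\rho^2}\psi_j)_{j\le q}=k_e+o(1),\qquad k_e:=\gamma_w\,\big(\kappa(s_e-r_j)\big)_{j\le q},$$
where $\gamma_w\in\{1,e^{-1/2}\}$ depends only on $w$. We claim that $\sum_ek_ek_e^\top\succeq cJ\,I$.

Consider the functions $\phi=\sum_j\nu_j\kappa(\cdot-r_j)$, over all unit vectors $\nu$ and all $1/(16q)$-separated tuples in $[-1,2]$. They form a compact, uniformly Lipschitz family on $[0,1]$. Each is analytic, and it is not identically zero because its Fourier transform is not. So each has finitely many zeros in $[0,1]$.

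By compactness, there is a $c_1>0$ such that $\{s\in[0,1]:|\phi(s)|\le2c_1\}$ has measure at most $1/4$ for every $\phi$ in the family. For large $J$, at most $J/4$ of the points $0,\frac1J,\dots,\frac{J-1}J$ then satisfy $|\phi|\le c_1$. Hence at least $J/4$ seeds have $|\phi(s_e)|>c_1$, which proves the claim.

Call a seed *free* if none of the $4C-2$ other edges touching it rings during $[0,\ln2]$. Seeds are free independently, each with probability $2^{-(4C-2)}$. Let $F$ be the set of free seeds. By Hoeffding's inequality applied to each entry, with probability at least $1-Ke^{-cJ}$,
$$\sum_{e\in F}k_ek_e^\top\succeq cJ\,I. \tag{6}$$

**Step 4: the true responses contain many bases.** Let $M$ be the product of the matrices applied during $(\ln2,\tau]$. It is independent of $F$. Define the response of the tests to seed $e$ by
$$a_e=(\langle\psi_j,Mg_e\rangle)_{j\le q}.$$

Write $M=M''M'$, where each factor covers a period of length $\rho^2/2$, and let $P=P_{\rho^2/2}$. Let $z$ be independent of $M$ and supported on the $J$ endpoints of the seeds, with $\|z\|_\infty\le K$. We have
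$$\langle\psi_j,(M-P_{\rho^2})z\rangle=\langle P\psi_j,(M'-P)z\rangle+\langle\psi_j,(M''-P)M'z\rangle .$$
By Lemma 3 and the triangle inequality, $\|M'z\|\le KJ\rho^{-1/8}=KJ^{-C-3}$, except with probability $J2^{-\rho/2}$. Apply Lemma 2 to both terms with $k=\lceil J^{1/8}\rceil$, and use (4). Except with probability $Ke^{-cJ^{1/8}}$, this gives
$$|\langle\psi_j,(M-P_{\rho^2})z\rangle|\le KJ^{1/8}\|z\|+1 .$$

We use this bound for each $z=g_e$, and for the $q$ vectors $z=\sum_{e\in F}(k_e)_l\,g_e$, which have norm $O(\sqrt J)$. Except with probability $KJe^{-cJ^{1/8}}\le\rho^{-2}$, inequality (6) holds together with
$$\|a_e\|\le J^{1/4}\ \text{ for all seeds }e,\qquad\sum_{e\in F}a_ek_e^\top=\sum_{e\in F}k_ek_e^\top+o(J).$$

On this event, $\sum_{e\in F}a_ek_e^\top$ has least singular value at least $cJ$. Deleting up to $q\lceil\sqrt J\rceil$ of its terms changes it by $O(J^{3/4})$, so the remaining vectors $a_e$ still span $\mathbb R^q$. We can therefore extract $\lceil\sqrt J\rceil$ disjoint bases from $(a_e)_{e\in F}$, one after another.

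**Step 5: anti-concentration.** Condition on all clocks, except those of the free seeds during $[0,\ln2]$. This determines $F$ and $M$. For $e\in F$, let $\xi_e$ indicate that $e$ rings during $[0,\ln2]$. The $\xi_e$ are independent fair bits.

No other edge touching a free seed rings in that period, and $A_e^2=A_e$. Hence
$$(\langle\psi_j,M(\tau)x\rangle)_{j\le q}=a_0-\tfrac12\sum_{e\in F}\xi_e\,(\nabla_ex)\,a_e,$$
where $a_0$ does not depend on the bits. The scalars $\nabla_ex$ are nonzero rationals, and the vectors $a_e$ are rational up to one common factor.

On the event of Step 4, Lemma 4 shows that all $q$ tests vanish with conditional probability at most $J^{-q/4}=\rho^{-2}$. This gives the bound $2\rho^{-2}$ required in Step 1. ∎

### D.2 Localization and Transfer to a Finite Field

Let $\Lambda=[-20C\rho^2,20C\rho^2]^C$.

**Lemma 6.** For each large $J$, the following holds for all sufficiently large primes $p$. Consider a $C$-torus of side at least $100C\rho^2$, a state $x\in\mathbb F_p^{\mathcal V}$ in which $B(z)$ is rich, and $w$ as in Lemma 5. There is an event of probability at most $K\rho^{-2}$, determined by the clocks inside $z+\Lambda$ during $[0,\tau]$, outside which $B(z+\rho w)$ is rich in $M(\tau)x$.

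*Proof.* Take $z=0$. Let $M^\Lambda$ be the product up to time $\tau$ that uses only the edges inside $\Lambda$.

*Localization.* Let $\mathcal F$ be the event that some self-avoiding path in $\Lambda$, from the boundary of $\Lambda$ to $B(\rho w)$, has its edges ring in order during $[0,\tau]$. Outside $\mathcal F$, the states $M^\Lambda x$ and $M(\tau)x$ agree on $B(\rho w)$. This holds over $\mathbb Q$ and over $\mathbb F_p$, both on the torus and on $\mathbb Z^C$.

Such a path has at least $\ell=12C\rho^2$ edges. A union bound over its last $\ell$ edges gives
$$\mathbb P(\mathcal F)\le|B(0)|\,\frac{(2C\tau)^\ell}{\ell!}\le|B(0)|\,2^{-\ell}\le\rho^{-2}.$$

*Transfer.* Choose a finite set $\mathcal M$ of possible values of $M^\Lambda$ with total probability at least $1-\rho^{-2}$. Let $\Phi$ be the finite family of linear forms $y\mapsto\nabla_ey$ and $y\mapsto\nabla_e(My)$, for $e$ inside $\Lambda$ and $M\in\mathcal M$.

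Let $p$ be an odd prime that divides the numerator of no nonzero minor of the coefficient matrix of $\Phi$. Every subfamily of $\Phi$ then has the same rank over $\mathbb Q$ and over $\mathbb F_p$. This condition excludes finitely many primes and does not involve the size of the torus.

Let $\Phi_0$ be the set of forms in $\Phi$ that vanish at $x$. No other form of $\Phi$ lies in the span of $\Phi_0$ over $\mathbb F_p$, and so none does over $\mathbb Q$. A rational vector space is not a finite union of proper subspaces. Hence there is an $\tilde x\in\mathbb Q^\Lambda$ at which exactly the forms of $\Phi_0$ vanish.

The block $B(0)$ is rich in $\tilde x$. For each $M\in\mathcal M$, the block $B(\rho w)$ is rich in $Mx$ if and only if it is rich in $M\tilde x$. Extend $\tilde x$ by zero and apply Lemma 5. Together with the bound on $\mathbb P(\mathcal F)$, this shows that $B(\rho w)$ fails to be rich in $M^\Lambda x$ with probability at most $K\rho^{-2}$. The union of this event and $\mathcal F$ has the required properties. ∎

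### D.3 Construction of the Relay

Let $S=50C\rho$ and $\theta=S\tau$. Assume that the side $\ell$ of the torus is at least $2S\rho$. List the points of the grid
$$v+S\rho\,\{0,\dots,\lfloor\ell/(S\rho)\rfloor-1\}^C$$
as $z_0=v,z_1,\dots,z_{N_0}$, so that consecutive points are neighbors in this grid. Let $\Omega_i$ be the set of states in which $B(z_i)$ is rich. Property (R1) holds with $r=2C\rho$.

To prove (R3), attach to each index $i$ two routes, each made of $S$ moves of duration $\tau$. The first route stays at $z_i$. The second goes straight to $z_{i-1}$ by translations of length $\rho$. A move *fails* if its starting block is rich when the move begins and its target block is not rich when it ends. If $x\in\Omega_i$ and $M(\theta)x\notin\Omega_i\cap\Omega_{i-1}$, then one of these $2S$ moves fails.

The boxes that Lemma 6 uses for these moves lie within $\ell_\infty$-distance $1.4\,S\rho$ of $z_i$. Every $I$ has a subset $I'$ with $|I'|\ge|I|/6^C$ whose grid points are at mutual distance at least $3S\rho$. Different indices of $I'$ then use disjoint boxes.

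Fix one move for each $i\in I'$. Given the past, the exceptional events of Lemma 6 for simultaneous moves are independent. By conditioning in time order, all the chosen moves fail with probability at most $(K\rho^{-2})^{|I'|}$. Summing over the choices of moves bounds the probability in (R3) by
$$(2SK\rho^{-2})^{|I'|}=(100CK/\rho)^{|I'|}.$$
We fix $J$ so large that this is at most $\beta^{|I|}$.

Finally, fix a prime $p\ge J/\beta$ for which Lemma 6 holds. In a uniform state, each cube is inactive with probability at most $1/p$. The blocks $B(z_i)$ are disjoint, so (R2) follows. All parameters depend only on $C$, and $N_0=\Omega(n)$. ∎

## E Privacy-Utility Trade-offs

### E.1 Proof of Theorem 2

Let $\Gamma=\min(n,\ln n/\lambda_W)$. The matrix $\bar A=\mathbb EA_{e_1}=I-L/(2|\mathcal E|)$ is positive semidefinite and has spectral gap $\lambda'=d\lambda_W/|\mathcal E|$.

*Upper bound.* This is the argument of [1]. For $y\perp\mathbf 1$ we have $\mathbb E\|A_{e_1}y\|^2=\langle y,\bar Ay\rangle\le(1-\lambda')\|y\|^2$. Hence
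$$\mathrm{Err}(T,\sigma)\le\sigma^2/n+(\Delta^2+\sigma^2)e^{-\lambda'T}.$$
Take $T=\lceil2\ln n/\lambda'\rceil$. Then $\mathbb ER_v\le\min(n,dT/|\mathcal E|)\le K\Gamma$. By Lemma 1, the choice $\sigma^2=K\alpha\Delta^2\Gamma/(n\varepsilon)$ meets the budget. The error is at most $2\sigma^2/n+\Delta^2/n^2$, which has the claimed order because $\varepsilon\le\alpha$.

*Slow inputs.* Put $\bar\lambda=\max(\lambda_W,1/n)$. In each family there is an input $x\in[0,\Delta]^{\mathcal V}$ such that $y=x-\bar x\mathbf 1$ satisfies
$$\|y\|^2\ge cn\Delta^2,\qquad\langle y,Ly\rangle\le K\bar\lambda\|y\|^2. \tag{7}$$

In family (a), take $x_u=\frac\Delta2\big(1+\cos(2\pi u^{(1)}/\ell)\big)$. Then $y$ is an eigenvector for $\lambda_2(L)$.

In family (b), put $\Delta$ on the cliques of the left subtree of the root and $0$ elsewhere. Only $m$ edges are cut. This gives (7) and also $\lambda_W\le K/n$.

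In family (c), give each clique $2\Delta/\ell$ times its distance in $H$ to the nearest expander node. The Rayleigh quotient of $y$ is $O(\ell^{-2})$, so it remains to check that $\lambda_W\ge c\ell^{-2}$.

Let $f$ be a function on $H$ with mean zero on the expander nodes, and let $D(f)=\sum_e(\nabla_ef)^2$. Expansion and Cauchy–Schwarz along the paths bound the sum of $f^2$ over the expander nodes by $K\ell D(f)$. A second use of Cauchy–Schwarz along the paths bounds the sum over all of $H$ by $K\ell^2D(f)$. Thus $\lambda_2(L_H)\ge c\ell^{-2}$, and $\lambda_2(L)=\min(\lambda_2(L_H),m)$ for the Cartesian product.

*Lower bound.* Let $(T,\sigma)$ meet the budget. For the input in (7), Jensen's inequality gives
$$\mathrm{Err}(T,\sigma)\ge\frac1n\|\bar A^{\,T}y\|^2\ge c\Delta^2\Big(1-\frac{K\bar\lambda}n\Big)^{2T}\ge c\Delta^2e^{-K\bar\lambda T/n}.$$
Suppose that $T/n\le c_2\ln n/\bar\lambda$ for a small enough constant $c_2$. Then the error is at least $c\Delta^2/\sqrt n$. Since $\alpha/\varepsilon\le\sqrt n$, this is at least $c\alpha\Delta^2/(n\varepsilon)$, which suffices.

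Otherwise $\min(T/n,n)\ge c\Gamma$, and Theorem 1 gives $\mathbb ER_v\ge c\Gamma$ for large $n$. Lemma 1 then forces $\sigma^2\ge c\alpha\Delta^2\Gamma/(n\varepsilon)$. Gossip preserves the mean of the noise, so
$$\mathrm{Err}(T,\sigma)\ge\frac{\sigma^2}n\ge\frac{c\,\alpha\Delta^2\,\Gamma}{n^2\varepsilon}.\qquad∎$$

### E.2 Proof of Corollary 1

Both graphs have $\lambda_W\le K/n$, so the first statement follows from Theorem 2.

Let the tree have height $h=O(\ln n)$. In synchronous *Muffliato*, every message sent by a node $w$ has the form $\langle Q(W)\delta_w,x+\eta\rangle$ for a polynomial $Q$. The vector $Q(W)\delta_w$ is invariant under all automorphisms of $G$ that fix $w$.

These automorphisms have at most $2(h+1)^2$ orbits. Indeed, the orbit of a node is determined by its depth in the tree, the depth of its last common ancestor with $w$, and whether it has the same position in its clique as $w$.

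So the messages from each neighbor span at most $2(h+1)^2$ dimensions, and $R_v\le2d(h+1)^2$ for every horizon. By Lemma 1, a noise level $\sigma^2=O(\alpha\Delta^2\ln^2n/(n\varepsilon))$ meets the budget. The error tends to $\sigma^2/n$ as the number of rounds grows. ∎

## F Hidden Schedules (Proposition 1)

Let $O$ be the random matrix whose rows are $\delta_v^\top$ and the linear forms received by $v$, in order. It takes finitely many values, all rational, and $v$ observes at least $Y=O(x+\eta)$.

Choose $g\in\mathbb R^{\mathcal V}$ with rationally independent entries, so that different values of $O$ give different vectors $Og$. Let $I_u=[sg_u,sg_u+\Delta]$ for a large $s$.

Given $Y$, let $\hat O$ minimize $\|Y-s\hat Og\|$ among the possible matrices with the right number of rows. For a fixed $x'\in[0,\Delta]^{\mathcal V}$ and the input $x=sg+x'$, we have $\mathbb P(\hat O=O)\to1$ as $s\to\infty$. Hence $(\hat O,\,Y-s\hat Og)$ converges in total variation to $(O,\,O(x'+\eta))$.

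Rényi divergence does not increase under post-processing, and it is lower semicontinuous for convergence in total variation [17]. Compare $x'=\Delta\delta_u$ with $x'=0$. The limit inferior of the hidden-schedule loss from $u$ to $v$ is at least
$$\frac1{\alpha-1}\ln\mathbb E\,e^{(\alpha-1)\varepsilon_{u\to v}}\ \ge\ \mathbb E\,\varepsilon_{u\to v},$$
where $\varepsilon_{u\to v}$ is the conditional loss of Lemma 1. Summing over $u\ne v$, dividing by $n$ and taking $s$ large proves the proposition. ∎
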